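# Least Favorable Kernels and Near-Optimal Transduction on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time transductive algorithm that is nearly optimal on every weighted graph. It is a kernel method. Its kernel is computed from the unlabeled graph by a convex program, whose value yields an explicit risk bound. Suppose that $m$ of the $n$ vertices are labeled at random, and that some algorithm, efficient or not, has expected test error at most $a+b\cdot\mathrm{cut}(\mathbf y)$ on every labeling $\mathbf y$ when given $m/20$ labels. Then our method has error $O\big(a+\sqrt{\log(2n/m)}\,b\cdot\mathrm{cut}(\mathbf y)\big)$, up to an arbitrarily small additive term, and it tolerates label noise. Against the minimax error under a hard constraint on the cut size, the factor is $O(\log(2n/m))$. The proof rounds a Gaussian vector to a labeling that has a small cut and that no algorithm can learn. We also show that every spectral transformation of the Laplacian can be polynomially worse in squared error, and that an asymptotically tighter computable bound would improve on the Arora–Rao–Vazirani approximation of sparsest cut.

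## 1. Introduction

Many transductive algorithms turn the unlabeled data into a similarity graph and then rely on the *cluster assumption*: the true labeling cuts edges of small total weight. This assumption has been exploited through minimum cuts (Blum & Chawla, 2001), eigenvectors (Joachims, 2003), label propagation (Zhou et al., 2004) and Laplacian regularization (Belkin, Matveeva, & Niyogi, 2004). Risk bounds are known for all of these methods. An upper bound, however, cannot tell us whether another algorithm would do much better on the graph at hand.

El-Yaniv and Pechyony (2009) observed that the leading graph-based algorithms have an *unlabeled-labeled representation* (ULR) $\mathbf h=U\boldsymbol\alpha$, in which the matrix $U$ is chosen from the unlabeled data alone. They bounded the risk through the spectrum of $U$, and they singled out the search for universally effective principles of transduction as unresolved. They asked for an efficient way of choosing the hypothesis space under the cluster assumption, and for an explicit optimization of $U$.

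We answer both questions by computing a matrix $U$ that competes, on each graph, with *all* transductive algorithms. Let $\mathrm{Opt}_k(c)$ be the best error that can be guaranteed on the given graph from $k$ random labels when the expected cut size is at most $c$. Our main result (Theorem 4) is a parameter-free polynomial-time algorithm whose expected test error on every labeling $\mathbf y$ is

$$O\Big(\sqrt{\log(2n/m)}\cdot \mathrm{Opt}_{\lfloor m/60\rfloor}\big(\mathrm{cut}(\mathbf y)\big)\Big)+\widetilde O(1/m).$$

Nothing is assumed about the graph. When a constant fraction of the vertices is labeled, the factor is a universal constant.

The argument has two parts. The algorithmic part chooses the *least favorable* kernel: among kernels that look like small cuts, it takes the one whose Gaussian process is hardest to predict. Convex duality shows that interpolation with this kernel works for all labelings of small cut. The second and main part is a converse. If such a Gaussian process is hard to predict, then so is some random labeling of small cut.

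The usual way to build a hard labeling is to split the graph into about $m$ small pieces and label them independently. Known semidefinite roundings for that task lose a factor $\sqrt{\log n\log m}$ (Bansal et al., 2014). We avoid partitioning. We make the labeling agree with a periodic function of the Gaussian process on most vertices, and show by an entropy argument that the remaining vertices leak too little to help the learner.

Section 2 defines the model, and Section 3 gives a separation lemma for Gaussian vectors. Section 4 proves the converse. Section 5 constructs the kernel and derives its risk bound. Section 6 compares the result with spectral kernels and with sparsest cut, and Section 7 lists open problems. Technical proofs appear in Appendices A–E.

### 1.1 Related Work

Transductive bounds in terms of cut size or of the Laplacian were obtained by Belkin et al. (2004), Hanneke (2006), Johnson and Zhang (2008), and El-Yaniv and Pechyony (2009). Yang (2026) gives recent localized bounds for a given class or kernel. The lower bounds of Tolstikhin and Lopez-Paz (2016) concern a worst-case full sample rather than a given one. Lanckriet et al. (2004) learn transductive kernels by semidefinite programming, and compete with a prescribed family of kernels. We know of no earlier efficient algorithm for random training sets that is proved to be within a polylogarithmic factor of the optimum on every graph.

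Guarantees for individual graphs exist in other protocols. In online prediction, Cesa-Bianchi, Gentile, and Vitale (2009) treat trees, and Cesa-Bianchi et al. (2013) obtain near-optimal bounds in terms of a resistance-weighted cut size. Rakhlin and Sridharan (2016) use relaxations for online node classification in which, as here, rounding enters only the analysis. When the learner chooses its training set, the criterion of Guillory and Bilmes (2009) can be approximated (John, Meierhans, & Probst Gutenberg, 2026). Approximating cuts by trees (Räcke, 2008) is a natural approach to such problems, but it already costs a factor $\log n$.

Least favorable covariances are classical in minimax linear estimation (see Juditsky & Nemirovski, 2018). Our feasible set and Lemma 2 come from the work of Arora, Rao, and Vazirani (2009) and Lee (2005) on sparsest cut. Manurangsi and Trevisan (2018) noted that the loss in that argument depends only on the size of small balls, and combined this with conditioning in an exponential-time algorithm. The distance from a vector to the span of a few others was used for rounding by Guruswami and Sinop (2011). The reduction from Gaussian prediction to arbitrary transductive algorithms (Theorem 1) is, to our knowledge, new.

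## 2. Definitions

### 2.1 Learning Model

We use the distribution-free model of El-Yaniv and Pechyony (2009). The full sample is the vertex set $V=\{1,\dots,n\}$ of a graph with symmetric weights $w_{ij}\ge0$ and at least one edge. For $\mathbf y,\mathbf y'\in\{\pm1\}^n$ let

$$\mathrm{cut}(\mathbf y)=\sum_{i<j}w_{ij}\mathbb 1\{y_i\ne y_j\},\qquad \mathrm{dist}(\mathbf y,\mathbf y')=\frac1n\,|\{i:y_i\ne y_i'\}|.$$

An algorithm $\mathcal A$ receives the graph, a uniformly random set $S$ of $m<n$ vertices, and the labels $\mathbf y_S$. It predicts the other $u=n-m$ labels, possibly at random. Its *risk* $\mathcal R_m(\mathcal A,\mathbf y)$ is its expected test error, that is, the probability of a mistake at a uniformly random vertex $v\notin S$.

**Definition 1** *A pair $(a,b)$ of nonnegative numbers is* $k$-achievable *if some algorithm satisfies $\mathcal R_k(\mathcal A,\mathbf y)\le a+b\cdot\mathrm{cut}(\mathbf y)$ for all $\mathbf y$. For $c\ge0$ let*

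$$\mathrm{Opt}_k(c)=\min\{a+bc:(a,b)\text{ is $k$-achievable}\},\qquad M_k(c)=\min_{\mathcal A}\max_{\mathrm{cut}(\mathbf y)\le c}\mathcal R_k(\mathcal A,\mathbf y).$$

These algorithms may be tailored to the graph and to $c$, and their running time is unrestricted. By linear programming duality, $\mathrm{Opt}_k(c)$ is the largest Bayes risk of a random labeling with $\mathbf E\,\mathrm{cut}(\mathbf y)\le c$. It lies below every valid risk bound that is a concave nondecreasing function of the cut size. The pair $(M_k(c'),1/c')$ is achievable for every $c'>0$, so $M_k(c)\le\mathrm{Opt}_k(c)\le M_k(c/\epsilon)+\epsilon$ for $c,\epsilon>0$.

Throughout, $C$ denotes a universal constant that may change from line to line, and

$$\Gamma_k=\sqrt{\ln(3n/k)}\ \ge1 .$$

### 2.2 Posterior Variance of a Kernel

For a positive definite $n\times n$ matrix $U$, let $\mathcal A_U$ be the algorithm that outputs the signs of

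$$\mathbf h=U\boldsymbol\alpha,\qquad \boldsymbol\alpha_S=U_{SS}^{-1}\mathbf y_S,\qquad \boldsymbol\alpha_{V\setminus S}=\mathbf 0 .$$

This is a kernel-ULR. For $v\notin S$ we have $y_v-h(v)=\boldsymbol\beta^T\mathbf y$, where $\boldsymbol\beta$ equals $1$ at $v$, equals $-U_{SS}^{-1}U_{Sv}$ on $S$, and vanishes elsewhere. Put $Q(U)=\mathbf E_{S,v}\,\boldsymbol\beta\boldsymbol\beta^T$. A mistake at $v$ implies $|y_v-h(v)|\ge1$, and hence

$$\mathcal R_m(\mathcal A_U,\mathbf y)\le\mathbf E\,(y_v-h(v))^2=\mathbf y^TQ(U)\mathbf y. \tag{1}$$

**Definition 2** *The* posterior variance *of a positive semidefinite matrix $U$ is $F_m(U)=\mathbf E_{S,v}\mathrm{Var}(g_v\mid\mathbf g_S)$, where $\mathbf g\sim N(\mathbf 0,U)$.*

**Lemma 1** *The function $F_m$ is concave. At a positive definite $U$ it is differentiable, its gradient is $Q(U)$, and $F_m(U)=\langle Q(U),U\rangle$.*

**Proof:** The conditional variance is the minimum of $\mathbf x^TU\mathbf x$ over vectors $\mathbf x$ supported on $S\cup\{v\}$ with $x_v=1$. It is therefore concave in $U$. At a positive definite $U$ it is smooth and the minimizer is $\boldsymbol\beta$, so its gradient is $\boldsymbol\beta\boldsymbol\beta^T$. $\square$

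**Definition 3** *Let $\mathcal K$ be the set of positive semidefinite matrices $K$ with unit diagonal for which $d_K(i,j)=K_{ii}+K_{jj}-2K_{ij}$ satisfies the triangle inequality. Let $\mathrm{cut}(K)=\frac14\sum_{i<j}w_{ij}d_K(i,j)$.*

For every labeling, $\mathbf y\mathbf y^T\in\mathcal K$ and $\mathrm{cut}(\mathbf y\mathbf y^T)=\mathrm{cut}(\mathbf y)$.

## 3. A Separation Lemma for Gaussian Vectors

The structure theorem of Arora et al. (2009) is usually stated as the existence of two large, well-separated sets. We need a form that keeps track of the Gaussian vector that produces them: after a small fraction of the points is deleted, all nearby points have nearby values.

**Lemma 2** *Let $(g_i)_{i\in P}$ be a finite centered Gaussian vector for which $d(i,j)=\mathbf E(g_i-g_j)^2$ satisfies the triangle inequality. Suppose that every closed ball of radius $1/2$ has at most $s$ points, where $s\ge3$. Let $0<\eta<1$ and $\Delta=\eta^3/(32\sqrt{\ln s})$. Then there is a set $D\subseteq P$, depending on $\mathbf g$, such that $\mathbf E|D|\le\eta|P|$ and*

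$$|g_i-g_j|<\eta\quad\text{for all } i,j\in P\setminus D\text{ with } d(i,j)\le\Delta .$$

The proof is in Appendix A.

## 4. A Lower Bound for All Transductive Algorithms

We now show that a kernel in $\mathcal K$ with a large posterior variance limits what any algorithm can achieve. The matrix $Z$ below will account for label noise.

**Theorem 1** *There is a universal constant $C_0\ge1$ with the following property. Let $20\le m<n$ and $k=\lfloor m/20\rfloor$, and let $(a,b)$ be $k$-achievable. For every $K\in\mathcal K$ and every positive semidefinite $Z$,*

$$F_m(K+Z)\le C_0\Big(a+\Gamma_k\,b\cdot\mathrm{cut}(K)+\frac{\mathrm{tr}\,Z}{n}\Big).$$

### 4.1 Proof of Theorem 1

Let $\mathbf g\sim N(\mathbf 0,K)$ and $\boldsymbol\xi\sim N(\mathbf 0,Z)$ be independent, and write $\tilde{\mathbf g}=\mathbf g+\boldsymbol\xi$ and $d=d_K$. All further random choices are independent unless stated otherwise.

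*Step 1: Reduction to quantiles.*

For $T\subseteq V$ let $r_T(v)=\mathrm{Var}(g_v\mid\tilde{\mathbf g}_T)$. This is the squared $L^2$ distance from $g_v$ to the span of $\{\tilde g_i:i\in T\}$. It is at most $1$, it is nonincreasing in $T$, and

$$\big|\sqrt{r_T(i)}-\sqrt{r_T(j)}\big|\le\sqrt{d(i,j)}. \tag{2}$$

From now on $T$ is a uniformly random $2k$-subset of $V$. For $q\in(0,1]$ define

$$p(v,x)=\mathbf P\{r_T(v)\ge x\},\qquad \rho_q(v)=\max\{x\ge0:p(v,x)\ge q\}.$$

Given the test vertex $v$, the training set $S$ is a uniform $m$-subset of $V\setminus\{v\}$. It can be generated by taking ten independent uniform $2k$-subsets of $V\setminus\{v\}$ and completing their union at random. Each of the ten has the law of $T$ conditioned on $v\notin T$, an event of probability at least $9/10$. Therefore $\mathbf P\{r_S(v)\ge x\}\le(10/9)^{10}p(v,x)^{10}$, and

$$\mathbf E_S\,r_S(v)\le3\int_0^\infty p(v,x)^{10}\,dx=30\int_0^1q^9\rho_q(v)\,dq .$$

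Since $\mathrm{Var}(\tilde g_v\mid\tilde{\mathbf g}_S)\le2r_S(v)+2Z_{vv}$, we obtain

$$F_m(K+Z)\le\frac{2\,\mathrm{tr}\,Z}{n}+60\int_0^1q^9\cdot\frac1n\sum_v\rho_q(v)\,dq. \tag{3}$$

It suffices to prove that for each $q$,

$$\frac1n\sum_v\rho_q(v)\le Cq^{-9}\Big(a+\Gamma_k\,b\cdot\mathrm{cut}(K)+\frac{\mathrm{tr}\,Z}{n}\Big). \tag{4}$$

Fix $q$, write $\rho=\rho_q$, and set

$$\eta=\frac{q^2}{1280},\qquad s_0=\frac n{2k}\ln\frac1q,\qquad s=\frac{3n}{kq},\qquad\Delta=\frac{\eta^3}{32\sqrt{\ln s}} .$$

Then $s\ge\max(3,2s_0)$ and $\ln s\le\Gamma_k^2/q$. In particular $1/\Delta\le C\,\Gamma_k\,q^{-7}$.

*Step 2: Grouping the vertices by scale.*

Inequality (2) passes to quantiles, so $\rho(i)\le2\rho(j)+2d(i,j)$. Define $\bar\rho(i)=\min_j\{\rho(j)+d(i,j)\}$. Together with the triangle inequality for $d$, this gives

$$\rho/2\le\bar\rho\le\rho\le1,\qquad|\bar\rho(i)-\bar\rho(j)|\le d(i,j).$$

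Draw $t$ and $\omega$ uniformly from $(0,1)$, and let $W=\{v:\bar\rho(v)>t\}$. The *scale* $\tau(v)$ of $v\in W$ is the largest number of the form $e^{j+\omega}$, $j\in\mathbb Z$, that is at most $\bar\rho(v)$. The vertices of $W$ with a common scale form a *layer*. Letting each point use its own scale is in the spirit of measured descent (Krauthgamer et al., 2005).

Call $v$ *clean* if $Z_{vv}\le\eta^2\bar\rho(v)/e$, and *noisy* otherwise. A clean $v\in W$ has $Z_{vv}\le\eta^2\tau(v)$. Call $t$ *good* if $W$ is nonempty and at most $\eta|W|$ of its vertices are noisy.

**Lemma 3**

1. *$\mathbf E\big[|W|\,\mathbb 1\{t\text{ is good}\}\big]\ge\frac12\sum_v\rho(v)-e\eta^{-3}\,\mathrm{tr}\,Z$.*
2. *If $v\in W$ is clean, at most $s_0$ clean vertices of its layer lie within distance $\tau(v)/2$ of $v$.*
3. *Fix $i,j$ and $B\ge0$. Suppose that the conditional probability of an event given $(t,\omega)$ is zero when $i,j\notin W$, and is at most $B\,d(i,j)/\tau$ when $i$ and $j$ lie in a common layer of scale $\tau$. Then the event has probability at most $(2+eB)\,d(i,j)$.*

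**Proof:** We have $\mathbf E|W|=\sum_v\bar\rho(v)$. The expected number of noisy vertices in $W$ is at most $e\eta^{-2}\,\mathrm{tr}\,Z$. When $t$ is not good, $|W|$ is at most $1/\eta$ times the number of its noisy vertices. This gives the first claim.

For the second, let $N$ be the number of such vertices. If $T$ contains one of them, say $j$, then

$$r_T(v)\le\mathbf E(g_v-\tilde g_j)^2=d(v,j)+Z_{jj}<\tau(v)\le\rho(v).$$

Thus $T$ misses all of them with probability at least $q$. Hence $q\le e^{-2kN/n}$, that is, $N\le s_0$.

For the third, assume $\bar\rho(i)\ge\bar\rho(j)$. Exactly one of $i,j$ is in $W$ with probability at most $d(i,j)$. Both are in $W$ with probability $\bar\rho(j)$. In that case their scales differ with probability at most $\ln(\bar\rho(i)/\bar\rho(j))\le d(i,j)/\bar\rho(j)$, and a common scale is at least $\bar\rho(j)/e$. Adding the three contributions proves the claim. $\square$

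*Step 3: Rounding to a labeling of small cut.*

Let $\chi(x)=(-1)^{\lfloor x\rfloor}$, and draw $\phi$ and $\zeta$ uniformly from $(0,1)$. For $v\in W$ put

$$x_v=\frac{g_v}{\sqrt{\tau(v)}}+\phi,\qquad z_v=\chi\Big(\frac{\tilde g_v}{\sqrt{\tau(v)}}+\phi\Big).$$

For $v\notin W$ put $z_v=1$. The labeling $\mathbf z$ will be hard to predict, but its cut may be large, so we repair it.

In a layer of scale $\tau$, apply Lemma 2 to the restriction of $\mathbf g/\sqrt\tau$ to the clean vertices. Its hypothesis holds by Lemma 3(2). A *core* vertex is a clean vertex of the layer that is outside the deleted set $D$ and for which $x_v$ is at distance at least $\eta$ from the integers. Let $A$ be the set of core vertices of the layer with $\chi(x_v)=-1$. For every $v$ in the layer set

$$y_v=-1\ \text{ if } d(v,A)\le\zeta\Delta\tau,\qquad y_v=1\ \text{ otherwise},$$

where $d(v,\emptyset)=\infty$. Set $y_v=1$ outside $W$.

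Two vertices $i,j$ of the layer get different labels with probability at most $d(i,j)/(\Delta\tau)$ over $\zeta$. Lemma 3(3) gives $\mathbf P\{y_i\ne y_j\}\le5\,d(i,j)/\Delta$ for all $i,j$. Therefore

$$\mathbf E\,\mathrm{cut}(\mathbf y)\le20\,\mathrm{cut}(K)/\Delta. \tag{5}$$

If two core vertices of a layer have $\chi(x_i)\ne\chi(x_j)$, then $|x_i-x_j|\ge2\eta$, and Lemma 2 forces $d(i,j)>\Delta\tau$. Hence $y_v=\chi(x_v)$ at every core vertex.

Fix $\omega$ and a good $t$. The noisy vertices number at most $\eta|W|$, and so do the deleted ones in expectation. Each $x_v$ is within $\eta$ of an integer with probability $2\eta$. For clean $v$, averaging over $\phi$ gives $\mathbf P\{\chi(x_v)\ne z_v\}\le\mathbf E|\xi_v|/\sqrt{\tau(v)}\le\eta$. Altogether,

$$\mathbf E\big[\,|\{v:y_v\ne z_v\}|\ \big|\ t,\omega\big]\le5\eta|W|. \tag{6}$$

**Remark 1** *The label $y_v$ depends on the whole vector $\mathbf g$. The training labels may therefore reveal information that is absent from $\tilde{\mathbf g}_S$, and a large posterior variance does not directly imply a large risk. The next step bounds this leak.*

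*Step 4: No algorithm can learn the rounded labeling.*

**Lemma 4** *Fix $\omega$ and a good $t$, and let $\nu=|W|/n$. Every algorithm $\mathcal A$ satisfies $\mathbf E[\mathcal R_k(\mathcal A,\mathbf y)\mid t,\omega]\ge\nu q^2/64$.*

**Proof:** Let $v_1,\dots,v_{2k}$ be distinct uniformly random vertices. Train $\mathcal A$ on the first $k$ of them, labeled by $\mathbf y$, and let $\hat{\mathbf y}$ be its output. Let $\Omega$ consist of $v_1,\dots,v_{2k}$, $\phi$ and the random choices of $\mathcal A$. We bound from both sides the Shannon entropy, in nats,

$$H^*=H(z_{v_{k+1}},\dots,z_{v_{2k}}\mid z_{v_1},\dots,z_{v_k},\Omega).$$

*Lower bound.* Let $T_i=\{v_1,\dots,v_{i-1}\}$. Since $z_v$ is a function of $\tilde g_v$ and $\phi$, the chain rule gives

$$H^*\ge\sum_{i=k+1}^{2k}H(z_{v_i}\mid\tilde{\mathbf g}_{T_i},\Omega).$$

Let $E_i$ be the event that $v_i$ is a clean vertex of $W$ and $r_{T_i}(v_i)\ge\rho(v_i)$. It is determined by $\Omega$. Given $v_i=v$, the set $T_i$ has the law of a random $(i-1)$-subset of $T\setminus\{v\}$. Hence $\mathbf P(E_i)\ge(1-\eta)\nu q$.

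On $E_i$, the variable $X=\tilde g_{v_i}/\sqrt{\tau(v_i)}+\phi$ is conditionally Gaussian with standard deviation

$$\sigma\ge\frac{\sqrt{\rho(v_i)}-\sqrt{Z_{v_iv_i}}}{\sqrt{\tau(v_i)}}\ge1-\eta .$$

As $\chi(X+1)=-\chi(X)$, the conditional mean of $\chi(X)$ is bounded in absolute value by the total variation distance between the conditional laws of $X$ and $X+1$. This distance is at most $1/(\sigma\sqrt{2\pi})<1/2$. So $z_{v_i}$ takes each value with conditional probability at least $1/4$, and its conditional entropy exceeds $0.56$. We conclude that

$$H^*\ge k\nu q/2. \tag{7}$$

*Upper bound.* Define the bits

$$f_i=\mathbb 1\{y_{v_i}\ne z_{v_i}\}\quad(i\le2k),\qquad f_i'=\mathbb 1\{v_i\in W,\ \hat y_{v_i}\ne y_{v_i}\}\quad(k<i\le2k).$$

Together with $\Omega$ and $z_{v_1},\dots,z_{v_k}$, they determine in turn the training labels, the vector $\hat{\mathbf y}$, the labels $y_{v_i}$ for $i>k$, and the values $z_{v_i}$ for $i>k$. Hence $H^*$ is at most the sum of their entropies given $\Omega$.

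Each bit vanishes unless $v_i\in W$, an event of probability $\nu$ that is determined by $\Omega$. Given this event, $f_i$ has mean at most $5\eta$ by (6), and $f_i'$ has a mean $\epsilon$ that does not depend on $i$. A bit of mean $x$ has entropy at most $2\sqrt x$. Therefore

$$H^*\le4k\nu\sqrt{5\eta}+2k\nu\sqrt\epsilon=k\nu\,\big(q/4+2\sqrt\epsilon\,\big).$$

Comparison with (7) gives $\epsilon\ge q^2/64$. Finally, $v_{k+1}$ is a uniformly random test vertex, so the expected risk is at least $\mathbf P\{f'_{k+1}=1\}=\nu\epsilon$. $\square$

Apply Lemma 4 to an algorithm that achieves $(a,b)$, and average over $t$ and $\omega$. By (5) and Lemma 3(1),

$$a+\frac{20\,b\cdot\mathrm{cut}(K)}{\Delta}\ \ge\ \frac{q^2}{64\,n}\Big(\frac12\sum_v\rho(v)-e\eta^{-3}\,\mathrm{tr}\,Z\Big).$$

Since $1/\Delta\le C\Gamma_kq^{-7}$ and $\eta^{-3}\le Cq^{-6}$, this gives (4) and proves Theorem 1. $\square$

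### 4.2 A Hard Constraint on the Cut Size

The labeling built above has a small cut only in expectation. For a comparison with the minimax risk $M_k$, we replace Steps 3 and 4 by a partition into small clusters. The price is $\Gamma_k^2$ in place of $\Gamma_k$. The proof is in Appendix B, and we take $C_0$ large enough to serve in both theorems.

**Theorem 2** *Let $20\le m<n$, $k=\lfloor m/20\rfloor$ and $c>0$. For every $K\in\mathcal K$ and every positive semidefinite $Z$,*

$$F_m(K+Z)\le C_0\Big(M_k(c)+\frac1k\Big)\Big(1+\Gamma_k^2\,\frac{\mathrm{cut}(K)}c\Big)+C_0\,\frac{\mathrm{tr}\,Z}n .$$

## 5. The Least Favorable Unlabeled-Labeled Representation

Let $\mathcal Z$ be the set of positive semidefinite matrices whose diagonal entries are at most $4$. For $\lambda\ge0$ and $\delta\in(0,1]$, consider the convex program

$$\Psi(\lambda)=\max_{K\in\mathcal K,\ Z\in\mathcal Z}\Big\{F_m(K+Z+\delta I)-\lambda\,\mathrm{cut}(K)-C_0\frac{\mathrm{tr}\,Z}n\Big\}. \tag{8}$$

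If $(K,Z)$ is a maximizer, we call $U=K+Z+\delta I$ a *least favorable kernel*. Neither $U$ nor $\Psi(\lambda)$ depends on the training set or on the labels.

### 5.1 An Explicit Risk Bound

**Theorem 3** *Let $U$ be a least favorable kernel. For all labelings $\mathbf y$ and $\mathbf y'$,*

$$\mathcal R_m(\mathcal A_U,\mathbf y)\le\mathbf y^TQ(U)\mathbf y\le2\Psi(\lambda)+2\lambda\,\mathrm{cut}(\mathbf y')+8C_0\,\mathrm{dist}(\mathbf y,\mathbf y'). \tag{9}$$

**Proof:** At the maximizer, the derivative of the objective toward any feasible $(K',Z')$ is nonpositive. By Lemma 1 this says that

$$\langle Q(U),K'+Z'+\delta I\rangle-\lambda\,\mathrm{cut}(K')-C_0\frac{\mathrm{tr}\,Z'}n\le\Psi(\lambda). \tag{10}$$

Take $K'=\mathbf y'\mathbf y'^T$ and $Z'=(\mathbf y-\mathbf y')(\mathbf y-\mathbf y')^T$. This pair is feasible, $\mathrm{tr}\,Z'=4n\,\mathrm{dist}(\mathbf y,\mathbf y')$, and $\mathbf y\mathbf y^T\preceq2(K'+Z')$. Since $Q(U)\succeq0$, the bound follows from (1) and (10). $\square$

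The freedom to choose $\mathbf y'\ne\mathbf y$ covers label noise. It is enough that the true labeling is close to one with a small cut.

**Remark 2** *The same kernel handles any number of classes. Interpolate each class indicator and predict the class with the largest value. A mistake costs a total squared error of at least $1/2$. Using class indicator matrices in place of $\mathbf y$ and $\mathbf y'$ in the proof gives the risk bound in (9) with $4\Psi(\lambda)$ in place of $2\Psi(\lambda)$.*

Although $F_m$ is an average of exponentially many terms, the program is tractable. The following lemma is proved in Appendix C.

**Lemma 5** *There is a randomized algorithm, running in time polynomial in $1/\delta$ and the input length, that with probability at least $1-\delta$ returns $\Psi(\lambda)$ to within $\delta$, together with a kernel $U$ for which (9) holds with $\Psi(\lambda)+\delta$ in place of $\Psi(\lambda)$.*

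### 5.2 Near-Optimality on Every Graph

Applying Theorems 1 and 2 with $Z+\delta I$ in place of $Z$ bounds the value of (8).

**Corollary 1** *Let $20\le m<n$ and $k=\lfloor m/20\rfloor$.*

1. *If $(a,b)$ is $k$-achievable and $\lambda\ge C_0\Gamma_kb$, then $\Psi(\lambda)\le C_0(a+\delta)$.*
2. *If $c>0$ and $\lambda\ge C_0\Gamma_k^2\,(M_k(c)+1/k)/c$, then $\Psi(\lambda)\le C_0\,(M_k(c)+1/k+\delta)$.*

In particular, whenever some algorithm achieves $(a,b)$ with $k$ labels, the least favorable kernel for $\lambda=C_0\Gamma_kb$ satisfies

$$\mathcal R_m(\mathcal A_U,\mathbf y)\le2C_0\big(a+\delta+\Gamma_k\,b\cdot\mathrm{cut}(\mathbf y)\big)\quad\text{for all }\mathbf y. \tag{11}$$

Choosing $\lambda$ by validation gives our main result, proved in Appendix D. Let $w_{\rm tot}$ be the total edge weight and $w_{\min}$ the smallest positive weight.

**Theorem 4** *There is a randomized polynomial-time algorithm $\mathcal A^*$, with no parameters, that has the following property. For every weighted graph, all $60\le m<n$ and all labelings $\mathbf y,\mathbf y'$, writing $k=\lfloor m/60\rfloor$ and $c=\mathrm{cut}(\mathbf y')$,*

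$$\mathcal R_m(\mathcal A^*,\mathbf y)\le C\left(\min\Big\{\mathrm{Opt}_k(\Gamma_kc),\ \Gamma_k^2\Big(M_k(c)+\frac1k\Big)\Big\}+\mathrm{dist}(\mathbf y,\mathbf y')+\frac{\ln\ln(n\,w_{\rm tot}/w_{\min})}m\right).$$

By Definition 1, $\mathrm{Opt}_k(\Gamma_kc)\le\Gamma_k\mathrm{Opt}_k(c)$, which gives the bound stated in the introduction. The factor $\Gamma_k$ is of order $\sqrt{\log(2+u/m)}$. It depends on the ratio of test points to training points, and not on the size of the graph.

## 6. Applications: Comparison with Spectral Kernels and Sparsest Cut

### 6.1 Spectral Transformations of the Laplacian

A standard way to design a kernel is to take $U=f(L)$, where $L$ is the Laplacian (Chapelle, Weston, & Schölkopf, 2003; Johnson & Zhang, 2008). The soft classification is then $f(L)\boldsymbol\alpha$, with $\boldsymbol\alpha$ supported on the training set. The algorithm of Belkin et al. (2004) has this form. So does that of Zhou et al. (2004), once self-loops are added to make the graph regular. No choice of $f$ can match the squared error guarantee in (9).

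**Lemma 6** *For every integer $\ell\ge20$ there are a graph on $n=16\ell^4+2$ vertices and a labeling $\mathbf y$ such that, with $m=\ell$ labels:*

1. *a least favorable kernel gives $\mathbf E\|\mathbf h-\mathbf y\|_2^2/n=O(n^{-1/4}\sqrt{\log n})$;*
2. *with probability $1-O(1/\ell)$, we have $\|f(L)\boldsymbol\alpha-\mathbf y\|_2^2/n\ge1/2$ for every function $f$ and every $\boldsymbol\alpha$ supported on $S$.*

The proof is in Appendix E.

### 6.2 Sparsest Cut

Consider a connected graph with $n\ge80$. Let $\mathrm{sp}$ be the minimum of $\mathrm{cut}(\mathbf y)/(\mu(1-\mu))$ over nonconstant labelings, where $\mu\le1/2$ is the fraction of vertices in the minority class. Up to normalization, this is the value of the uniform sparsest cut.

**Lemma 7** *The pair $(0,4/\mathrm{sp})$ is $1$-achievable. If $(a,b)$ is $20$-achievable and $a\le4^{-21}/n$, then $b\ge4^{-21}/\mathrm{sp}$.*

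**Proof:** Copying the single training label has risk $2\mu(1-\mu)n/(n-1)\le4\,\mathrm{cut}(\mathbf y)/\mathrm{sp}$.

For the converse, let $\mathbf y$ attain $\mathrm{sp}$. With probability at least $4^{-20}\mu$, the training set lies in the majority class and the test vertex does not. The algorithm then errs either on $\mathbf y$ or on the constant labeling that agrees with the majority. Thus $2a+b\mu\cdot\mathrm{sp}\ge4^{-20}\mu$, and the claim follows from $\mu\ge1/n$. $\square$

Take $m=20$ and let $\delta$ be a small multiple of $1/n$. By Theorem 3, Corollary 1 and Lemma 7, the least $\lambda$ with $\Psi(\lambda)=O(\delta)$ determines $\mathrm{sp}$ within a factor $O(\sqrt{\log n})$. This is the ratio of Arora et al. (2009). An efficiently computable bound with the guarantee (11) and a factor $o(\sqrt{\log n})$ would improve on it.

Two recent preprints bear on this barrier. One shows that a constant ratio for uniform sparsest cut is NP-hard (OpenAI, 2026a). The other shows that the relaxation by triangle inequalities can lose a factor $\Omega(\sqrt{\log n}/(\log\log n)^3)$ (OpenAI, 2026b). The barrier applies to algorithms that report their risk bound. We do not prove it for algorithms that only predict.

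## 7. Concluding Remarks

Under the cluster assumption, one principle is nearly optimal on every graph: use the unlabeled data to find the least favorable kernel, and interpolate. In particular, restricting attention to kernel-ULRs costs at most a factor $O(\sqrt{\log(2n/m)})$ against $\mathrm{Opt}$ and a constant factor in the number of labels.

Our bounds hold in expectation, their constants are large, and the noise rate is multiplied by a constant. A version with leading constant one on the noise rate would be valuable, as would a solver for (8) that scales to large graphs. It also remains open whether the comparison can be made with the same number of labels, and whether $\Gamma_k^2$ can be replaced by $\Gamma_k$ in Theorem 2.

## Appendix A. Proof of Lemma 2

This is the chaining argument of Arora et al. (2009) and Lee (2005), organized around expected maxima as in the notes of Rothvoss (2016) and of Barak and Steurer (2016). We use two standard facts (Boucheron, Lugosi, & Massart, 2013). The maximum of at most $s$ jointly Gaussian centered variables with variances at most $\sigma^2$ has mean at most $\sigma\sqrt{2\ln s}$, and it has variance at most $\sigma^2$.

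Join $i$ and $j$ if $d(i,j)\le\Delta$ and $|g_i-g_j|\ge\eta$. Choose a maximal matching by a fixed rule that depends only on this undirected graph, and let $D$ be the set of matched points. By maximality, no edge joins two points of $P\setminus D$.

Orient each matching edge toward its larger value of $\mathbf g$. Replacing $\mathbf g$ by $-\mathbf g$ keeps the matching and reverses the orientations. So each point $i$ is a head and a tail with the same probability $p_i$. Let $p=\sum_ip_i$. Then $\mathbf E|D|=2p$. Suppose, for a contradiction, that $2p>\eta|P|$.

Define

$$Y_i^\ell=\max_{j:\,d(i,j)\le\ell\Delta}(g_j-g_i),\qquad\mu_\ell=\frac1p\sum_ip_i\,\mathbf EY_i^\ell .$$

For a matching edge $i\to j$, the triangle inequality gives $Y_i^{\ell+1}\ge Y_j^\ell+\eta$. For any event $E$ of probability $p_i$, the Cauchy–Schwarz inequality gives

$$\big|\mathbf E[\mathbb 1_EY_i^\ell]-p_i\,\mathbf EY_i^\ell\big|\le\sqrt{p_i\ell\Delta}.$$

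Also $\sum_i\sqrt{p_i}\le\sqrt{p|P|}\le p\sqrt{2/\eta}$. Summing over the matching and taking expectations, we get

$$\mu_{\ell+1}\ge\mu_\ell+\eta-2\sqrt{2(\ell+1)\Delta/\eta}.$$

Let $\ell_*=\lfloor\sqrt{\ln s}\rfloor\ge\frac12\sqrt{\ln s}$. Since $\ell_*\Delta\le\eta^3/32$, each of the first $\ell_*$ increments is at least $\eta/2$. As $\mu_0=0$, we have $\mu_{\ell_*}\ge\eta\sqrt{\ln s}/4$. But each $Y_i^{\ell_*}$ is a maximum of at most $s$ variables, so $\mu_{\ell_*}\le\sqrt{2\ell_*\Delta\ln s}\le\eta^{3/2}\sqrt{\ln s}/4$. This contradicts $\eta<1$. $\square$

## Appendix B. Proof of Theorem 2

We keep Steps 1 and 2 of Section 4.1 and write $M=M_k(c)$. By (3), it suffices to bound $\frac1n\sum_v\rho(v)$ by

$$Cq^{-9}\Big[\Big(M+\frac1k\Big)\Big(1+\Gamma_k^2\frac{\mathrm{cut}(K)}c\Big)+\frac{\mathrm{tr}\,Z}n\Big].$$

If $s_0>n/4$, then $\rho\le1\le2/(kq)$ and we are done. Assume $s_0\le n/4$, and call a set *small* if it has at most $2s_0$ vertices. We have $k\le n/20$, and $1-x\ge e^{-3x/2}$ on $[0,0.53]$. So a training set of size $k$ misses a given small set with probability at least

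$$\Big(1-\frac{2s_0}{n-k}\Big)^k\ge q^2 .$$

Let $w(\partial X)$ be the weight of the edges leaving $X$. We claim that disjoint small sets $X_1,X_2,\dots$ satisfy

$$\frac1n\sum_j|X_j|\le\frac2{q^2}\Big(M+\frac1k\Big)\Big(1+\frac1c\sum_jw(\partial X_j)\Big). \tag{12}$$

Consider a subfamily whose boundaries have total weight at most $c$. Give each member an independent fair sign, and give all other vertices the label $1$. The cut is always at most $c$. On a member missed by the training set, each prediction is wrong with probability $1/2$. Hence the subfamily covers at most a fraction $2M/q^2$ of $V$.

Now split the whole family into groups greedily, closing a group as soon as it covers more than this fraction. Every closed group has total boundary weight above $c$. Every group covers at most a fraction $2M/q^2+2s_0/n$, and $2s_0/n\le1/(kq^2)$. This proves (12).

Next we cluster each layer by the method of Călinescu, Karloff, and Rabani (2005). In a layer of scale $\tau$, order the clean vertices at random and draw $\zeta$ uniformly from $(0,1/4)$. Assign each vertex of the layer to the first clean vertex within distance $\zeta\tau$, if there is one. Every clean vertex is assigned. By Lemma 3(2), each cluster has at most $s_0$ clean vertices.

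Say that $i$ and $j$ are *separated* if some cluster contains exactly one of them. Suppose they lie in the same layer, and rank its clean vertices by their distance to $\{i,j\}$. Only those within $\tau/4$ matter. There are at most $2s_0\le s$ of these, because the ones within $\tau/4$ of $i$ are within $\tau/2$ of each other, and likewise for $j$.

The vertex of rank $r$ can be the first to reach the pair, and reach only one of its members, only if two independent events occur. The radius $\zeta\tau$ must fall in an interval of length at most $d(i,j)$, and the vertex must precede the $r-1$ closer ones. So the pair is separated with probability at most

$$\frac{4\,d(i,j)}\tau\,(1+\ln s)\le\frac{8\Gamma_k^2}q\cdot\frac{d(i,j)}\tau .$$

By Lemma 3(3), the boundaries of all clusters have expected total weight at most $C\Gamma_k^2\,\mathrm{cut}(K)/q$.

Discard the clusters that have more noisy vertices than clean ones. The remaining clusters are small, and for good $t$ they cover at least $(1-2\eta)|W|\ge|W|/2$ vertices. Apply (12) to them, take expectations, and use Lemma 3(1). This gives the required bound. $\square$

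## Appendix C. Proof of Lemma 5

On the feasible set, $U=K+Z+\delta I$ satisfies $U\succeq\delta I$ and $U_{vv}\le6$. For fixed $(S,v)$ it follows that $\delta\|\boldsymbol\beta\|_2^2\le\boldsymbol\beta^TU\boldsymbol\beta\le6$. The conditional variance $\boldsymbol\beta^TU\boldsymbol\beta$ thus lies in $[0,6]$, and it is $(6/\delta)$-Lipschitz in $U$ in the Frobenius norm.

Its second derivative in a symmetric direction $D$ is $-2(D\boldsymbol\beta)_S^TU_{SS}^{-1}(D\boldsymbol\beta)_S$. The difference of two feasible kernels has operator norm at most $5n$. So along any feasible segment, parametrized by $[0,1]$, the second derivative of the objective of (8) is at least $-\Lambda$, where $\Lambda=300n^2/\delta^2$.

Let $\epsilon=\delta^2/(2\Lambda)$, and suppose that $(K,Z)$ is feasible with value at least $\Psi(\lambda)-\epsilon$. If $\gamma$ is the derivative toward another feasible point, then $x\gamma-\Lambda x^2/2\le\epsilon$ for all $x\in[0,1]$. Taking $x=\delta/\Lambda$ gives $\gamma\le\delta$. Hence (10), and with it (9), holds with $\Psi(\lambda)+\delta$.

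To find such a point, replace $F_m$ by its average over $N$ independent pairs $(S,v)$. Apply Hoeffding's inequality and a union bound over a net of the feasible set, which has dimension $O(n^2)$ and diameter $O(n)$. For some $N=\mathrm{poly}(n,1/\delta)$, the average is uniformly within $\epsilon/3$ of $F_m$ with probability at least $1-\delta$.

The sampled objective is concave and efficiently computable. The feasible set has an efficient separation oracle, and within its affine hull it contains a ball of inverse-polynomial radius around $(I,I)$. The ellipsoid method (Grötschel, Lovász, & Schrijver, 1988) therefore finds a feasible $\epsilon/3$-maximizer in polynomial time. This point is $\epsilon$-optimal for (8), and its sampled value is within $\epsilon$ of $\Psi(\lambda)$. $\square$

## Appendix D. Proof of Theorem 4

Let $m_1=\lfloor m/3\rfloor$, so that $k=\lfloor m_1/20\rfloor$, and let $\delta=1/m$. Use the grid $\lambda_j=2^j/(m\,w_{\rm tot})$, $j=0,1,\dots$, stopping at the first value that is at least $C_0\Gamma_k/w_{\min}$. It has $J=O(\log(n\,w_{\rm tot}/w_{\min}))$ points.

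The algorithm picks two disjoint random subsets $S_1,S_2$ of the training set, each of size $m_1$. For each $j$ it computes a kernel for $m_1$ labels and parameter $\lambda_j$ by Lemma 5, and interpolates the labels of $S_1$. It returns the predictor $\hat\jmath$ with the fewest mistakes on $S_2$.

*Validation.* Condition on $S_1$ and on the kernels. Let $\epsilon_j$ be the error rate of predictor $j$ on $V\setminus S_1$, and let $N_j$ be its number of mistakes on $S_2$. A convex function of a sum sampled without replacement has no larger expectation than with replacement (Hoeffding, 1963, Theorem 4). Hence $\mathbf Ee^{-N_j}\le e^{-m_1\epsilon_j/2}$, and Jensen's inequality gives $\mathbf E\max_j(m_1\epsilon_j/2-N_j)\le\ln J$. It follows that

$$\mathbf E\,\epsilon_{\hat\jmath}\le2\min_j\epsilon_j+\frac{2\ln J}{m_1}.$$

Given $S_1$ and $S_2$, the test vertex is uniform on $V\setminus(S_1\cup S_2)$, which is at least half of $V\setminus S_1$. So the risk is at most $2\,\mathbf E\epsilon_{\hat\jmath}$.

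*A good grid point.* Take an achievable pair $(a,b)$ with $a+b\,\Gamma_kc=\mathrm{Opt}_k(\Gamma_kc)$. We may assume $b\le1/w_{\min}$, because a nonzero cut is at least $w_{\min}$ and the risk is at most $1$. Let $\lambda=C_0\Gamma_kb$. Some grid point satisfies $\lambda\le\lambda_j\le2\lambda+\lambda_0$, and $\lambda_0c\le1/m$. By Corollary 1(1), Theorem 3 and Lemma 5,

$$\mathbf E\,\epsilon_j\le C\big(\mathrm{Opt}_k(\Gamma_kc)+\mathrm{dist}(\mathbf y,\mathbf y')+1/m\big).$$

This gives the first term of the minimum. If $c=0$ it also gives the second, since $\mathrm{Opt}_k(0)=M_k(0)$. If $c>0$, we may assume $\Gamma_k^2(M_k(c)+1/k)\le1$, as otherwise the second bound is trivial. Then $\lambda=C_0\Gamma_k^2(M_k(c)+1/k)/c$ is at most $C_0/w_{\min}$, and the same argument applies with Corollary 1(2). $\square$

## Appendix E. Proof of Lemma 6

A *spider* consists of a center and $N=8\ell^3$ legs attached to it, each a path of $\ell$ vertices. All its edges have weight $1$. Take two copies, and join corresponding vertices by edges of weight $\theta/2$, where $\theta=2-2\cos\frac\pi{2\ell+1}$. Let $\mathbf y$ be $1$ on one copy and $-1$ on the other. Then $L\mathbf y=\theta\mathbf y$ and $\mathrm{cut}(\mathbf y)=n\theta/4\le n/\ell^2$.

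*Part 1.* Under any labeling $\mathbf y'$, at most $\ell\cdot\mathrm{cut}(\mathbf y')$ vertices disagree with the center of their copy. Consider the algorithm that gives each test vertex the label of a random training vertex from the same copy. With $k$ labels, such a vertex exists with probability at least $1-2^{1-k}$. By symmetry, it and the test vertex are then each uniform on $V$. Hence $(2^{1-k},2\ell/n)$ is $k$-achievable.

Take $k=\lfloor\ell/20\rfloor$, $\delta=1/\ell$ and $\lambda=2C_0\Gamma_k\ell/n$. Corollary 1 and Theorem 3 give $\mathbf y^TQ(U)\mathbf y=O(\sqrt{\log\ell}/\ell)$. Since $\mathbf h$ equals $\mathbf y$ on $S$, Part 1 follows.

*Part 2.* Let $\boldsymbol\psi_r$ equal $\sin\frac{\pi j}{2\ell+1}$ at the $j$th vertex of leg $r$ in both copies, and vanish elsewhere. Its nonzero entries are at least $1/(2\ell)$, and $\|\boldsymbol\psi_r\|_2^2\le2\ell$. Every combination $\sum_rc_r\boldsymbol\psi_r$ with $\sum_rc_r=0$ lies in the eigenspace of $L$ for $\theta$ and is orthogonal to $\mathbf y$. Let $P$ be the orthogonal projection onto these combinations.

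With probability $1-O(1/\ell)$, the training vertices avoid the centers and have distinct leg indices. On this event, for $\boldsymbol\alpha$ supported on $S$ and $B_r=\langle\boldsymbol\alpha,\boldsymbol\psi_r\rangle$,

$$\|P\boldsymbol\alpha\|_2^2=\frac{\sum_rB_r^2-\frac1N\big(\sum_rB_r\big)^2}{\|\boldsymbol\psi_1\|_2^2}\ge\frac{(1-m/N)\sum_rB_r^2}{2\ell}\ge\frac{\|\boldsymbol\alpha\|_2^2}{16\ell^3}\ge\frac{\langle\boldsymbol\alpha,\mathbf y\rangle^2}n .$$

The matrix $f(L)$ acts as the scalar $f(\theta)$ on both $\mathbf y$ and the range of $P$. So for $\mathbf h=f(L)\boldsymbol\alpha$ and $x=\langle\mathbf h,\mathbf y\rangle/\sqrt n$ we have $\|P\mathbf h\|_2\ge|x|$. Therefore $\|\mathbf h-\mathbf y\|_2^2\ge(\sqrt n-x)^2+x^2\ge n/2$. $\square$
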